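\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fancyvrb}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Note on Kill-all Go: \\ One Reduction for Both Rulesets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang proved that deciding whether White can force a living group from a given position of Kill-all Go is PSPACE-hard with Chinese rules (superko), and EXPTIME-complete with Japanese rules (basic ko, where an endless cycle is not a win for White).
We give a simpler proof of both statements.
One board construction serves both rulesets, and Robson's theorem on ko formula games is replaced by the device of doubling some edges of a graph.
\end{abstract}

\noindent\textbf{\textit{Index terms---}} Kill-all Go, ko, PSPACE-hard, EXPTIME-complete

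\section{Introduction}

In Kill-all Go, White (he) needs a single living group to win, and Black (she) has to stop him.
The decision problem asks whether White can force a win from a given position on a square board of arbitrary size.
Passing is allowed and suicide is not.

\emph{Chinese rules} forbid a stone that recreates any earlier board position.
\emph{Japanese rules} forbid only the immediate recapture of a ko, so play may return to an earlier state (board, player to move and ko ban).
Such a cycle has no result, and is not a win for White.
We call a group \emph{living} if it cannot be captured even when its owner always passes \cite{benson}.
The lower bounds also hold if seki counts as life.
Indeed, our strategies lead to a white string with two eyes, to the capture of every white stone, or, with Japanese rules only, to a cycle of ko captures.

In this note we reprove the theorem of Zhang \cite{zhang} that the problem is PSPACE-hard with Chinese rules and EXPTIME-complete with Japanese rules.
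The original proof uses two board constructions, nine gadgets, and the EXPTIME-completeness of a formula game that Robson designed for Go.
Ours uses one construction and six gadgets, and starts directly from quantified Boolean formulas and alternating Turing machines.
Three things make this possible.
The whole simulated game is played in the kos, even with Chinese rules, so the rest of the board only evaluates circuits.
The two escape routes of White evaluate different circuits, one checking the moves of each player, so the kos can follow an arbitrary succinctly described bipartite graph.
Finally, an escaping string is kept in atari, so Black never has more than two moves to consider in a gadget.

\section{Related Work}

In 1980, Lichtenstein and Sipser \cite{ls} showed that Go is PSPACE-hard by chasing a white group through a network of pipes.
In 1983, Robson \cite{robson} showed that Go with Japanese rules is EXPTIME-complete, building on his formula game \cite{kolike}.
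In 2000, Cr\^a\c{s}maru and Tromp \cite{ladders} showed that ladders are PSPACE-complete.
In 2015, Saffidine, Teytaud and Yen \cite{sty} conjectured the two results on Kill-all Go, and in 2019 Zhang \cite{zhang} proved them.

We borrow several ideas from this work.
Pipes, switches and crossings that are used only once come from \cite{ls}, and our chase is a ladder, as in \cite{ladders}, confined to pipes.
Storing bits in kos, reading them along two routes, and linking the routes by a shortage of liberties is Robson's method, which we know from its presentation in \cite{zhang}.
Deciding life by a capturing race on a nearly full board follows \cite{zhang}.
The view of a multiple ko as a walk in an undirected graph appears in the survey \cite{dh}.
We remove negations from circuits by the method of Berkowitz \cite{berkowitz}.
We have not seen the report \cite{kolike}, and claim no priority over it for the double edges of Section 4.

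\section{Complexity of Kill-all Go with Chinese Rules}

\subsection{Overview of the Reduction}

Let $G$ be an undirected bipartite graph with at most two edges between any two vertices.
White owns one vertex class and Black owns the other.
In the \emph{walk game} on $G$, a token starts at a given vertex of White.
The owner of its current vertex moves it along any edge except the edge just used.
A player who cannot move loses, and an endless walk is not a win for White.
Our graphs are exponentially large but \emph{succinct}: vertices have $m$-bit names for a polynomial $m$, and the edges at a vertex can be listed in polynomial time.

We simulate the walk game by Kill-all Go in a way that works for both rulesets.
First we turn moves into changes of single bits.
The \emph{weight} of a binary word is its number of ones.

\begin{lemma}\label{code}
For a succinct $G$ one can compute in polynomial time numbers $n,k$, a circuit recognizing a set $L\subseteq\{0,1\}^n$ of words of weights $k$ and $k+1$, and a word $x^0\in L$ of weight $k$, with the following property.
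Join two words of $L$ if they differ in one bit, and let White own those of weight $k$.
Then White wins the walk game on $L$ from $x^0$ if and only if he wins on $G$.
If $G$ is a tree, so is $L$.
\end{lemma}

\begin{proof}
Name an edge between White's vertex $u$ and Black's vertex $v$ by the word $w=u\varepsilon v$, where the bit $\varepsilon$ tells parallel edges apart.
Give each of the $2m+1$ letters a cell of two bits, which is blank ($00$), shows the letter ($10$ or $01$), or is erased ($11$).
Begin with $u$ shown and the other cells blank.
Write $\varepsilon v$ from left to right, and then erase $u\varepsilon$ from left to right.
This gives words $w^0,\dots,w^T$, where $T=2m+2$, and each step turns on one bit.
For Black's moves append a counter $z_t=0^t1^{T-t}$.
Let $L$ consist of the words on the paths
\[
 w^0z_0,\quad w^1z_0,\quad w^1z_1,\quad w^2z_1,\quad\dots,\quad w^{T}z_{T-1},
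\]
one path for each edge $w$.
The weights alternate between $k=m+T$ and $k+1$.
Each word shows all of $u$ or all of $v$, so membership in $L$ can be tested in polynomial time.
We may assume that the start vertex has an edge, and we let $x^0$ be the first word of its path.

Every edge of $L$ lies on one of these paths.
To see this, let $w^tz_t$ be adjacent to $\bar w^{s+1}z_s$.
If the cells are equal, the second word is $w^tz_{t-1}$.
Otherwise $s=t$, and the letters shown in both words agree.
Then $w^t=\bar w^t$ if step $t+1$ writes, and $w^{t+1}=\bar w^{t+1}$ if it erases.

The first halves of the paths from $u$ form a tree, in which Black's words have degree two in $L$.
The second halves of the paths to $v$ form a tree, in which White's words have degree two in $L$.
Thus $L$ is $G$ with each vertex expanded into a tree in which only its owner makes choices or can get stuck.
The owner can lead the token to any exit other than the one by which it entered, exactly as in $G$.
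\end{proof}

Next we describe $L$ by two monotone functions:
\[
\begin{array}{c|cccc}
\text{weight of }x & <k & k & k+1 & >k+1\\ \hline
F_1(x) & 0 & [x\notin L] & 1 & 1\\
F_2(x) & 0 & 0 & [x\in L] & 1
\end{array}
\]
Circuits of binary AND and OR gates for them can be built in polynomial time, as follows \cite{berkowitz}.
The threshold function $\theta_\kappa$, which says that at least $\kappa$ inputs are $1$, has such a circuit by the recurrence $\theta_\kappa(x,y)=\theta_\kappa(x)\vee(y\wedge\theta_{\kappa-1}(x))$, where $y$ is the last input.
Given any circuit $C$, push its negations to the inputs, and replace each $\neg x_l$ by $\theta_\kappa$ of the other inputs.
The result $C'$ agrees with $C$ on weight $\kappa$.
Then $\theta_{\kappa+1}\vee(\theta_\kappa\wedge C')$ is $0$ below weight $\kappa$, equals $C$ on it, and is $1$ above it.
We may assume that both circuits use every variable, by taking an OR with $x_1\wedge\dots\wedge x_n$.

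On the board, each bit of $x$ will be a ko.
There will be two white strings in atari, the \emph{runners}, and runner $\sigma\in\{1,2\}$ can escape when $F_\sigma(x)=1$.

\subsection{Gadgets}

Most of the board is filled by the \emph{wall}, which consists of black strings with two one-point eyes each.
In the figures, \texttt{\#} is a wall stone, \texttt{X} is any other black stone, and \texttt{O} is a white stone.
Dots and small letters are vacant points.
We name a white string by its set of liberties.
A runner is \emph{at} $i$ if $i$ is its only liberty.

All play before a runner moves will consist of ko captures.
Each move that we prescribe during a chase either puts a stone on a point that has never held that colour, or captures a runner or a victim (defined next).
So it creates a new position and is legal under both rulesets.

\medskip
\textbf{Start gadget.}
Figure \ref{start} shows side 1 of this gadget, and side 2 is its mirror image in the bottom row.
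We add the side as a subscript when needed.
Each side has a runner $\{s\}$ and strings $\{s,r,s'\}$ and $\{s',r',j\}$, where $j$ is the exit.
The sides share the string
\[
 E=\{r_1,r_1',d_1,r_2,r_2',d_2\}.
\]
Each runner encloses a black string with two liberties, its \emph{victim}.

\begin{figure}[htbp]
\centering
\begin{BVerbatim}
# # # # # # # # # # # # # # # # # # # # #
# O O O O O O O O s O O O O s'O O O O O j
# O X X X X X O # # # O # # # # # O # # #
# O O X . X O O # # # O # # # # # O # # #
# O O X . X O O # # # r # . # . # r'# # #
# O X X X X X O # # # O # # # # # O # # #
# O O O O O O O # # d O # # # # # O # # #
# # # # # # # # # # # O O O O O O O # # #
\end{BVerbatim}
\caption{One side of the start gadget. The string meeting the bottom row is $E$.}
\label{start}
\end{figure}

\begin{lemma}\label{race}
If White is to move and a runner has at least two liberties, White wins.
\end{lemma}

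\begin{proof}
White captures the victim by playing inside it at most twice.
If Black captures his first stone, the victim is still in atari, and one move is not enough for her to capture the runner.
Now consider the two outermost points at each end of the victim's two long rows.
These are four disjoint vacant pairs, and a white stone on the inner point of a vacant pair makes the outer point an eye of the runner.
Black spoils at most one pair per move, so White makes two eyes.
\end{proof}

Hence, when a White move leaves a runner with two liberties, Black has to fill one of them.
When it leaves three or more, she has lost.
Below, ``Black must play $y$'' means that if she fills the other liberty, White plays $y$ and has at least three.

In the start gadget White plays $s$, Black must play $r$, White plays $s'$, and Black must play $r'$.
The runner is then at $j$.
Since $E$ has six liberties, this remains true if Black has already filled one of them on the other side.

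If both $r$ and $r'$ of the other side are black, however, the runner is \emph{trapped}.
Black answers $s$ by $r$, and $s'$ by $j$.
After White plays $r'$, the runner has at most the dead ends $d_1,d_2$ as liberties, and it cannot escape.

\medskip
\textbf{Pipe gadget.}
A point is \emph{hot} if it touches an extra white string with three dead-end liberties of its own.
A \emph{valve} from $i$ to $j$ consists of strings $\{i,a,b\}$ and $\{a,b,h,j\}$, where $h$ is hot (Figure \ref{valve}).
When the runner is at $i$, White plays $i$, Black fills $a$ or $b$, and White plays the other.
Black must play $h$, and the runner is at $j$.
In the opposite direction, a runner that plays the exit $j$ of an unused valve gains three liberties $a,b,h$.

A pipe is a chain of six valves, the exit of each being the entrance of the next.
We call these five shared points \emph{joints}; they matter only when Black finally clears the board.
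The strings can be stretched and bent freely.
Each entrance of another gadget is the exit of a pipe, and each exit is the entrance of a pipe.

\begin{figure}[htbp]
\centering
\begin{BVerbatim}
# # # # # # # # # # # # # # #       # # # # # # # # # # #
# # O O O a O O O O O O O O j       i O O O O c O O O O i'
# # O # # # # # O # # h # # #       # # O # # # # # O # #
i O O # . # . # O # # O . # #       # # O # . # . # O # #
# # O # # # # # O # . O # # #       # # O # # # # # O # #
# # O O O b O O O # # . # # #       O O j'O O O O O j O O
# # # # # # # # # # # # # # #       # # # # # # # # # # #
\end{BVerbatim}
\caption{A valve (left) and a crossover gadget (right).}
\label{valve}
\end{figure}

\medskip
\textbf{Junction gadget.}
A junction is a single string with three liberties.
With one entrance and two exits it is a \emph{black switch}: after White enters, Black fills either exit, and the runner is at the other.
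With two entrances and one exit it is a \emph{merge}: Black must play the unused entrance, and the runner is at the exit.

\medskip
\textbf{Crossover gadget.}
This gadget has entrances $i,i'$, exits $j,j'$, and strings $\{i,c,j'\}$, $\{i',c,j\}$ and $\{j,j'\}$ (Figure \ref{valve}).
After White plays $i$, Black must play $j'$, because a white stone there would gain $j$ and two liberties in the outgoing pipe.
White plays $c$, Black must play the unused entrance $i'$, and the runner is at $j$.
By symmetry, $i'$ leads to $j'$.

\medskip
\textbf{White switch gadget.}
The entrance is $i$ and the exits are $j$ and $q$ (Figure \ref{switch}).
The last string of the incoming pipe wraps around a black stone on a point $p$.
When the runner is at $i$, White has two options.
\begin{itemize}
\item He plays $i$, with liberties $j,q$.
Black must play $q$, because a white stone there would capture $p$ and gain both $p$ and two liberties in the outgoing pipe.
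Her move joins $p$ to the wall, and the runner is at $j$.
\item He captures at $q$, so that the runner has liberties $i,p$.
A black stone on $p$ would be suicide, so Black fills $i$.
White plays $p$, and the runner has entered the pipe that begins at $q$.
\end{itemize}

\begin{figure}[htbp]
\centering
\begin{BVerbatim}
# # # O # # #             # # # O # # #
# # # j # # #             # # # O # # #
O O O i # # #             O O O X q # #
# O X q O O O             # # # O # # #
# O O # # # #             # # # O # # #
# # # # # # #             # # # O # # #
\end{BVerbatim}
\caption{A white switch gadget (left) and a ko gadget with value $0$ (right). In both, \texttt{X} stands on the point $p$.}
\label{switch}
\end{figure}

\medskip
\textbf{Ko gadget.}
Two pipes, one from above and one from below, have a common exit $p$, which the string on its left makes hot (Figure \ref{switch}).
The value is $0$ if $p$ is black and $q$ is vacant, and $1$ if $q$ is white and $p$ is vacant.
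We call a capture of this ko a \emph{flip}.

Suppose that a runner joins the last string of either pipe.
If the value is $0$, its only liberty is $h$, and Black captures it.
If the value is $1$, it has the two hot liberties $h$ and $p$, and White wins.
He wins even if Black has already filled one liberty of the left string, since $p$ also connects to the other pipe.

\subsection{The Instance}

Place the start gadget and $n$ ko gadgets along a horizontal axis.
Draw the circuit $F_1$ above the axis (side 1) and $F_2$ below it (side 2) on a coarse grid.
Direct the wires from the output towards the kos, and never let them move away from the axis, so that no directed path crosses itself.
Replace AND gates by black switches, OR gates by white switches, fan-outs by merges, crossings by crossovers, and the wires between them by pipes.
Lead a pipe from $j_\sigma$ around the circuit $F_\sigma$ to its output gate.
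A runner then visits each gadget at most once.

Fill the rest of a square board with black stones.
If the grid cells have a sufficiently large constant size, every black region has room for two eyes, and this gives the wall.
Let $P(x)$ be the position in which the kos have values $x$.
It can be built in polynomial time.
White strings are one stone wide and branch at most three ways, so:
\begin{quote}
$(*)$ Apart from the points $p$ of the kos and white switches, every point belongs to or touches the wall or a victim.
\end{quote}

\begin{lemma}\label{main}
Suppose that only flips have been played and the position is $P(x)$.
Under either ruleset:
\begin{enumerate}
\item[(1)] If White is to move and some $F_\sigma(x)=1$, White wins.
\item[(2)] If Black is to move and some $F_\sigma(x)=0$, Black wins.
\item[(3)] If Black is to move and $F_1(x)=F_2(x)=1$, she loses unless she flips.
\item[(4)] If White is to move and $F_1(x)=F_2(x)=0$, he loses unless he flips.
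\end{enumerate}
\end{lemma}

\begin{proof}
(1) White runs on side $\sigma$ and chooses a true input at every OR gate.
The runner stays on true wires, so it reaches a ko of value $1$.

(3) Any other Black move leaves one side untouched, and White runs there as in (1).
The move may have filled a liberty of $E$ or of the left string of a ko, which the gadgets tolerate.
It may have connected a ko of value $0$, which the runner does not visit.

For (2) and (4) we first show that Black captures both runners.
A \emph{step} is a White move on the only liberty of a runner, or the capture at $q$ when a runner is at the entrance of that white switch.
Every other White move, including a pass or a flip, is \emph{stray}.
Black answers steps as described in the gadgets, and so keeps each runner in atari.
A stray move gives a runner no new liberty, so she can answer it by capturing either runner.

Call a runner \emph{lost} if Black can answer its steps in this way until it is captured or has no legal step.
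A trapped runner is lost whatever the values of the kos.
Runner $\sigma$ is also lost if $F_\sigma(x)=0$, since Black can choose a false input at every AND gate.
When only one runner remains and it is lost, Black captures it, at the latest after the next stray move.

(2) Black captures the other runner at once, and runner $\sigma$ is lost.

(4) Both runners are lost.
Black answers steps, and uses the trap whenever it is available.
Thus at most one side gets black stones on both $r$ and $r'$.
Consider the first stray move, assuming that both runners are still on the board.

If it is not a flip, Black captures the runner on the side where it was played, or either runner if it belongs to neither side.
The other runner is still lost, because its chase uses only its own side, a ko of value $0$, and, in the trap, the dead ends of $E$.

If it is a flip, then it was not White's first move, so he has made a step.
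If one side has both $r$ and $r'$ black, Black captures the runner of that side, and the other is trapped.
Otherwise neither runner has made two steps, and some side has a black stone on $r$.
Black plays $r'$ on that side.
This traps the opposite runner.
The runner on the same side is lost too, since $s'$ would leave it only the liberty $j$.
The kos no longer matter, so Black treats the next stray move, flip or not, as in the previous paragraph.

\emph{Clearing the board.}
In (2) and (4), Black has now captured both runners, and White has made at most three stray moves.
A \emph{wall move} is a black move next to the wall, other than in its original eyes.
Stones connected to the wall become part of it.
The wall never shrinks, so a wall move creates a new position and is always legal.
Black uses the first applicable rule:
\begin{enumerate}
\item[(a)] If White has just played a joint of a pipe with no black joint, play another joint of that pipe.
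\item[(b)] Connect a victim to the wall.
\item[(c)] Make any wall move.
\item[(d)] Play on a vacant point $p$.
\end{enumerate}
Rule (a) can be obeyed, as at most four of the five joints are white.
So no white string runs through a whole pipe, and none touches two points $p$.
Each victim can be connected at any of fourteen points vacated by its runner.
White occupies at most five of these before both victims are connected.

When Black reaches rule (d), property $(*)$ shows that the only vacant points outside the wall's eyes are points $p$, each with four white neighbours.
The strings around such a point have no other liberty, so her move captures at least four stones.
A wall move is then available on her next turn.
Hence every use of (d) follows a wall move.
It leaves fewer white stones than either position since that move, so it is legal too.
The wall therefore grows on at least every second turn, until it covers the board except for its eyes.
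\end{proof}

Compare Lemma \ref{main} with the table defining $F_1$ and $F_2$, starting from $P(x^0)$ with White to move.
While $x\in L$, the player to move has to flip, by (3) and (4).
A flip out of $L$ loses, by (1) and (2).
Both rulesets forbid undoing the last flip.
\emph{So the players play the walk game on $L$, except that Chinese rules also forbid revisiting a word.}

Now take a formula $\exists y_1\forall y_2\cdots\exists y_{2\ell-1}\forall y_{2\ell}\,\varphi$.
Deciding the truth of such formulas is PSPACE-complete \cite{sm}.
Let $G$ be the tree of assignments to initial segments of the variables, with the token at the root and White owning the even levels.
Attach one more leaf to each full assignment that satisfies $\varphi$.
This tree is succinct, and the token can only move away from the root, so White wins on $G$ exactly when the formula is true.
By Lemma \ref{code}, $L$ is a tree as well, so a walk never revisits a word.
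We have proved:

\begin{theorem}
With Chinese rules, deciding whether White can force a win from a given position of Kill-all Go is PSPACE-hard.
\end{theorem}

\section{Complexity of Kill-all Go with Japanese Rules}

\subsection{Overview of the Reduction}

With Japanese rules, Section 3 simulates the walk game on every succinct graph.
It remains to show that this game is EXPTIME-hard.

Every language in EXPTIME is accepted by an alternating Turing machine in polynomial space \cite{cks}.
We may assume that existential and universal states alternate, starting with an existential one.
We may also assume that the machine accepts by halting in a universal state and rejects by halting in an existential state.
Given an input, let $\Gamma$ be the game in which White makes the existential steps, Black makes the universal steps, and a player without a move loses.

A position of $\Gamma$ records the configuration and the number of steps made, so $\Gamma$ is acyclic.
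White has no move once this number reaches a fixed even bound larger than the number of configurations.
A position of Black also records the previous configuration, so only one move leads into it.
White wins $\Gamma$ exactly when the input is accepted.
The moves into and out of a position can be listed in polynomial time.

\subsection{Gadget}

The moves of $\Gamma$ are directed, whereas the token may cross an edge either way.
One gadget removes the difference.

\medskip
\textbf{Double edge gadget.}
Let $G$ have the positions of $\Gamma$ as vertices, with one edge for each move of White and \emph{two parallel edges} for each move of Black.

Suppose that White wins $\Gamma$, and let him follow his strategy on $G$.
Each of his moves uses the only edge along which Black could go backwards, so she has to make a move of $\Gamma$.
His next move is then available, and eventually she is stuck.
No vertex is visited twice.

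Suppose that Black wins $\Gamma$.
If White makes a move of $\Gamma$, she answers by her strategy.
If he goes backwards along one edge of a parallel pair, she returns the token along the other.
So White always moves from a position that he loses in $\Gamma$, and Black is never stuck.

\subsection{The Instance}

The graph $G$ is succinct, so we can build $P(x^0)$ from it as in Section 3.
White can force a living group there exactly when the machine accepts.

For the upper bound, note that with Japanese rules the options of a player depend only on the board, the player to move, the ko ban, and whether the last move was a pass.
There are exponentially many such states, and a search among them decides whether a given state contains a living white group.
Backward induction then finds, in exponential time, the states from which White can force one.
A fastest winning strategy never repeats a state.
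We have proved:

\begin{theorem}
With Japanese rules, where a cycle is not a win for White, deciding whether White can force a win from a given position of Kill-all Go is EXPTIME-complete.
\end{theorem}

\section{Conclusion}

A single family of Kill-all Go positions simulates the walk game on succinct graphs.
Trees give PSPACE-hardness with Chinese rules, and double edges give EXPTIME-hardness with Japanese rules.

The second argument fails with Chinese rules because Black's return along a parallel edge repeats a position.
It therefore does not settle the exact complexity of Kill-all Go with Chinese rules, which was left open in \cite{zhang}.

\end{document}
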